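# A sharp series test for a double inertial gradient algorithm with linesearch on convex functions of one variable

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kesornprom, Inkrong, Witthayarat and Cholamjiak proved weak convergence of a proximal gradient algorithm with a linesearch and two summable inertial sequences $\theta_n,\alpha_n$. They assume a differentiable smooth part and step sizes bounded away from zero. We determine when these assumptions can be dropped on the real line, with no proximal term and with equal initial points. The algorithm solves every solvable piecewise linear convex problem from almost every start if and only if $\sum\alpha_n\log(1/\alpha_n)=\infty$. Thus one summable inertial term never suffices, while two can. If the first trial step is randomized, the same series decides almost sure convergence for all convex functions that have a minimizer. For this variant and normalized Lipschitz functions, the worst expected error of the best convex combination of $N$ iterates is $e^{-\Theta(H_N)}$, where $H_N$ is essentially the $N$th partial sum of the series. This rate is never polynomial with two summable inertial terms, but it can be with three. The test extends to hinge losses in $\mathbb R^d$ with pairwise non-obtuse data. A planar example shows that it does not extend to all convex functions.

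**Keywords:** minimization problem; inertial extrapolation; linesearch; lower bound; Borel–Cantelli lemma

**Mathematics Subject Classification:** 11K55, 65K05, 90C25

## 1. Introduction

Consider the problem
$$\min_{u\in\mathcal H}\{f(u)+g(u)\},\tag{1.1}$$
where $f$ and $g$ are convex functions on a real Hilbert space. The forward-backward method iterates the map $T_\beta=(I+\beta\partial g)^{-1}(I-\beta\nabla f)$. Bello Cruz and Nghia [2] chose $\beta$ by backtracking on a difference of gradients, so that no Lipschitz constant of $\nabla f$ is needed. Kankam et al. [4] let one linesearch govern two consecutive steps.

In 2024, Kesornprom et al. [5] added two inertial terms:
$$\begin{cases}z_n=u_n+\theta_n(u_n-u_{n-1})+\alpha_n(u_{n-1}-u_{n-2}),\\ w_n=T_{\beta_n}z_n,\qquad u_{n+1}=T_{\beta_n}w_n.\end{cases}\tag{1.2}$$
Here $0<\gamma<1/4$, and $\beta_n$ is the first of the numbers $\delta,\delta\sigma,\delta\sigma^2,\dots$ for which
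$$\beta_n\max\{\|\nabla f(u_{n+1})-\nabla f(w_n)\|,\|\nabla f(w_n)-\nabla f(z_n)\|\}\le\gamma(\|u_{n+1}-w_n\|+\|w_n-z_n\|).\tag{1.3}$$
Their Theorem 3.5 gives weak convergence to a solution, when one exists, under three hypotheses:

- $\nabla f$ exists and is bounded and uniformly continuous on bounded sets;
- $\liminf\beta_n>0$;
- the nonnegative sequences $\theta_n,\alpha_n$ are summable.

Both inertial terms enter that proof as summable errors, so it cannot tell them apart. The case for several inertial terms has rested on speed; see, for example, [8, 10].

We ask how far the theorem can be improved while the inertia stays summable. Can the first two hypotheses be removed? Is there a rate that does not depend on the Lipschitz constant of $\nabla f$?

Linesearch gradient methods are known to fail on nonsmooth functions. The closest results are those of Wolfe [12], for exact linesearch, and of Asl and Overton [1], for Armijo–Wolfe linesearch. In both, the iterates zigzag across a valley and converge to a nonoptimal point. Lewis and Overton [7] related a linesearch method on $|u|$ to a binary expansion of the starting point.

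The mechanism studied here is different. The test (1.3) may reject every step across a nonoptimal kink, even on the line. The accepted steps then form a greedy expansion of the distance to the kink in base $1/\sigma$, as in Rényi [11]. The extrapolation is not tested, and it jumps over the kink when the remainder of the expansion is small. The first inertial term needs one small ratio of remainders. The second needs only a small product of two consecutive ratios, which is more likely by a logarithmic factor.

Shrinking target laws for such expansions go back to Philipp [9]. The logarithmic factor appears for products of consecutive partial quotients in Kleinbock and Wadleigh [6] and in Huang, Wu and Xu [3]. We borrow that idea but none of their theorems, because here the inertia changes both the dynamics and the target.

We take $g=0$ and equal initial points, and we allow $m$ summable inertial terms. Let $H_N$ be the sum (2.1) below. For $m=2$ it equals $\sum_{n\le N}\alpha_n\log(1/\alpha_n)+O(1)$. Our results are as follows.

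- On the line, the algorithm converges to a minimizer from almost every start, for every piecewise linear convex $f$ that has one, if and only if $H_N\to\infty$ (Theorem 3.7). To our knowledge, this is the first result that separates one summable inertial term from two by whether the method converges.
- With a randomized first trial step, the same condition characterizes almost sure convergence from every start, for every convex $f:\mathbb R\to\mathbb R$ that has a minimizer (Theorem 3.8).
- For that variant with $m\le2$, the worst expected error of the best convex combination of $N$ iterates is $e^{-\Theta(H_N)}$ over normalized Lipschitz convex functions on the line (Theorem 3.9). The lower bound uses functions that satisfy the smoothness and step size hypotheses of [5].
- The series test holds in every dimension for hinge losses with pairwise non-obtuse data (Theorem 4.1). For general convex functions, both convergence and a uniform rate fail in the plane, whatever the summable inertia (Theorem 4.2).

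Section 2 analyzes greedy expansions with inertia. Section 3 states the algorithm and proves the results on the line. Section 4 treats higher dimensions, and Section 5 concludes.

## 2. Preliminaries

Fix an integer $m\ge1$ and numbers $0<\gamma<1/4$, $\delta>0$, $0<\sigma<1$. Fix coefficients $\theta_{j,n}\ge0$ for $1\le j\le m$ and $n\ge1$. We put
$$q=\frac{1-\sigma}{\sigma},\qquad \eta_n=\sum_{j=1}^m\theta_{j,n},\qquad \Pi=\prod_{n\ge1}(1+2\eta_n),$$
and **always assume** $\sum\eta_n<\infty$. The letters $c,C$ denote positive constants that depend only on these data, unless we say otherwise.

Let $\psi_j(t)$ be the probability that a product of $j$ independent uniform variables on $(0,1)$ is at most $t$. Thus
$$\psi_j(t)=t\sum_{i=0}^{j-1}\frac{\log^i(1/t)}{i!}\qquad(0<t\le1).$$
On $[0,\infty)$ the function $\psi_j$ is concave and nondecreasing, with $\psi_j(0)=0$ and $\psi_j\le\psi_{j+1}\le1$. In particular, multiplying $t$ by a constant changes $\psi_j(t)$ by a bounded factor. Define
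$$h_n=\sum_{j=1}^m\psi_j(\theta_{j,n}),\qquad H_N=\sum_{n=1}^Nh_n,\qquad p_k=\frac1m\sum_{j=1}^m\psi_j(\theta_{j,k+j}),\tag{2.1}$$
and $H_\infty=\lim H_N$. Since $\psi_j\le1$,
$$\Big|m\sum_{k=1}^Np_k-H_N\Big|\le m^2.\tag{2.2}$$

**Lemma 2.1.** *(i) Let $R_1,\dots,R_j\in[0,1]$ be adapted to a filtration $(\mathcal G_i)$. Suppose that, for some $c_0>0$, $\mathbb P(R_i\le t\mid\mathcal G_{i-1})\ge c_0t$ for all $i$ and $0<t\le1$. Then $\mathbb P(R_1\cdots R_j\le t\mid\mathcal G_0)\ge c_0^j\psi_j(t)$ for $t\ge0$.*

*(ii) For $l\ge0$ and $t\ge0$, with $|i|=i_1+\dots+i_l$,*
$$\sum_{i\in\mathbb N_0^l}\min\{\sigma^{|i|},t\}\le(1-\sigma)^{-l}\psi_{l+1}(t).$$

*Proof.* (i) For a nonincreasing function $\phi\ge0$, integration over its level sets gives $\mathbb E[\phi(R_1)\mid\mathcal G_0]\ge c_0\int_0^1\phi$. Apply this to $\phi(r)=\psi_{j-1}(t/r)$, whose integral is $\psi_j(t)$, and use induction.

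(ii) For independent uniform variables, $\psi_{l+1}(t)=\mathbb E\min\{1,t/(U_1\cdots U_l)\}$. The event that $\sigma^{i_k+1}<U_k\le\sigma^{i_k}$ for every $k$ has probability $(1-\sigma)^l\sigma^{|i|}$. On it, the integrand is at least $\min\{1,t\sigma^{-|i|}\}$. Sum over $i$. □

Velocities $v_n$, steps $s_n$ and inertial displacements $e_n$ will be related by
$$v_{n+1}=s_n+e_n,\qquad e_n=\sum_{j=1}^m\theta_{j,n}v_{n-j+1}.\tag{2.3}$$
For real sequences we write $D_n=\max\{0,-v_n,\dots,-v_{n-m+1}\}$. Then
$$v_{n+1}\ge s_n-\eta_nD_n.\tag{2.4}$$

**Lemma 2.2.** *Assume (2.3).*

*(i) If the $m$ initial velocities and all steps have norm at most $a$, then $\|v_n\|\le\Pi a$. If the initial velocities vanish, then $\sum\|v_n\|\le\Pi\sum\|s_n\|$.*

*(ii) Let the sequences be real, with $s_n\ge0$ for large $n$. Then either $D_n=0$ for all large $n$, or, for every $\varepsilon>0$, we have $s_n\le\varepsilon^n$ infinitely often.*

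*Proof.* (i) The quantity $\max\{a,\max_{k\le n}\|v_k\|\}$ grows by a factor at most $1+\eta_n$ at step $n$. The sum $L_n=\sum_{k\le n}\|v_k\|$ satisfies $L_{n+1}\le(1+\eta_n)L_n+\|s_n\|$.

(ii) For large $n$, (2.4) gives $D_{n+1}\le D_n$ and $D_{n+m}\le D_n\sup_{i\ge n}\eta_i$. Hence $D_n^{1/n}\to0$. If $D_n$ does not vanish eventually, then $v_{n+1}<0$ infinitely often. At these times $s_n<\eta_nD_n$. □

A **greedy scheme** consists of a time $n_0$, a length $T>0$, nonnegative initial velocities $v_{n_0},\dots,v_{n_0-m+1}$, and progressions $\mathcal S_n=\{a_n\sigma^k:k\in\mathbb Z\}$ with $a_n>0$. For $\zeta\in(0,T]$ put $Z_{n_0}=\zeta$. As long as $Z_n>0$, use (2.3) with
$$s_n=\max\big(\mathcal S_n\cap(0,Z_n)\big),\qquad Z_{n+1}=Z_n-s_n-e_{n+1}.$$
Let $Q_N$ be the Lebesgue measure of the set of $\zeta$ that *survive until $N$*, meaning that $Z_n>0$ for $n_0\le n\le N$.

**Lemma 2.3.** *(i) For every greedy scheme, $Q_N\le C_{n_0}Te^{-cH_N}$, where $C_{n_0}$ may also depend on $n_0$.*

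*(ii) For each $\Lambda\ge1$ there is an $n_0$ such that every greedy scheme with this starting time and with initial velocities at most $\Lambda T$ satisfies $Q_N\ge\frac12Te^{-CH_N}$.*

*Proof.* The *cell of level $n_0$* is $(0,T]$. A *cell of level $n+1$* is a maximal nonempty set of points that survive until $n$ and share the steps $s_{n_0},\dots,s_n$. Write $X_{n+1}=Z_n-s_n$. The step $s\in\mathcal S_n$ is taken exactly when $s<Z_n\le s/\sigma$. Induction on the level therefore gives two facts.

(a) A cell $I$ of level $n$ is an interval on which $e_n$ and $Z_n-\zeta$ are constant. If $n>n_0$, then $X_n=Z_n+e_n$ ranges over $(0,|I|]$, and $|I|\le qs_{n-1}$.

(b) The children of $I$ can be numbered $0,1,\dots$ so that child $i$ has last step at most $\sigma^i|I|$, and hence length at most $q\sigma^i|I|$.

By (b) and Lemma 2.1(ii), the descendants $I'$ of $I$ after $l<m$ generations satisfy
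$$\sum_{I'}\min\{|I'|,tL\}\le CL\psi_{l+1}(t)\qquad\text{whenever }L\ge|I|.\tag{2.5}$$

(i) Choose $\zeta$ uniformly in a cell of level $k+1>n_0$. Let $L_n$ be the length of its cell of level $n$, with $L_n=0$ if there is none. Given that cell, $X_n$ is uniform on $(0,L_n]$, and $L_{n+1}\le\min\{L_n,qX_n\}$. So Lemma 2.1(i) applies to the $j$ ratios
$$\frac{L_{k+2}}{L_{k+1}},\ \dots,\ \frac{L_{k+j}}{L_{k+j-1}},\ \frac{X_{k+j}}{L_{k+j}},$$
where a ratio with denominator zero is read as zero.

With probability at least $c\psi_j(\theta_{j,k+j})$, their product is at most $\theta_{j,k+j}/q$. In that case either $\zeta$ has already failed to survive, or
$$X_{k+j}\le\theta_{j,k+j}L_{k+1}/q\le\theta_{j,k+j}s_k\le e_{k+j},$$
so that $Z_{k+j}\le0$. Taking the best $j$ gives $Q_{k+m}\le(1-cp_k)Q_k$. Multiply these inequalities along the residue class of $k$ modulo $m$ that carries the largest share of $\sum_{k=n_0}^{N-m}p_k$, and use (2.2).

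(ii) Call a cell of level $n$ *good* if $s_i\ge e_i$ on it for $n_0\le i<n$. Let $P_n$ be the total length of the good cells of level $n$, so that $Q_n\ge P_{n+1}$.

A point of a good cell of level $n$ lies in a good child unless $Z_n\le0$ or $s_n<e_n$. These exceptions force $-e_n\le Z_n\le e_n/\sigma$. Hence
$$P_n-P_{n+1}\le\sum_{I\text{ good of level }n}\min\{|I|,(1+1/\sigma)e_n\}.\tag{2.6}$$

First let $n_0\le n<n_0+m$. Lemma 2.2(i) gives $e_n\le\Pi\Lambda T\eta_n$. By (2.5), the right side of (2.6) is at most $C_\Lambda T\psi_m(\eta_n)$. Thus, for $n_0$ large, these $m$ indices satisfy
$$P_{n+1}\ge2^{-1/m}P_n.\tag{2.7}$$

Now let $n\ge n_0+m$. On a good cell $v_{i+1}\le2s_i$, so $e_n\le2\sum_j\theta_{j,n}s_{n-j}$. The right side of (2.6) is therefore at most
$$\sum_{j=1}^m\sum_I\min\{|I|,C\theta_{j,n}s_{n-j}\}.$$
For fixed $j$, group the cells by their ancestor of level $n-j+1$. An ancestor with last step $s$ has length at most $qs$. By (2.5), its group contributes at most $Cs\psi_j(\theta_{j,n})$. By (b), the last steps of all these ancestors add up to at most $P_{n-j}/(1-\sigma)$. Consequently,
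$$P_n-P_{n+1}\le C_1h_nP_{n-m},$$
where $C_1$ depends only on $m$ and $\sigma$.

Since $h_n\to0$, we may also require $2C_1h_n\le1-2^{-1/m}$ for $n\ge n_0$. If (2.7) holds before $n$, then $P_{n-m}\le2P_n$, and so $P_{n+1}\ge(1-2C_1h_n)P_n$. This proves (2.7) for all $n$ by induction. It also gives $P_{n+1}\ge e^{-4C_1h_n}P_n$ for $n\ge n_0+m$. Since $P_{n_0+m}\ge T/2$, the result follows. □

## 3. Algorithm and convergence theorems

Let $f$ be a finite convex function with a nonempty set $\Gamma^*$ of minimizers. At a point of nondifferentiability, $\nabla f$ denotes the subgradient of least norm. Piecewise linear functions have finitely many pieces.

**Algorithm 3.1.** *Two gradient steps with $m$ inertial extrapolations*

**Initialization:** Choose $x$ and put $u_{1-m}=\dots=u_0=u_1=x$. Choose first trials $\delta_n\in[\sigma\delta,\delta]$.

**Step 1.** Compute
$$z_n=u_n+\sum_{j=1}^m\theta_{j,n}(u_{n-j+1}-u_{n-j}).$$

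**Step 2.** For $\beta>0$ put $w=z_n-\beta\nabla f(z_n)$ and $u=w-\beta\nabla f(w)$. Say that $\beta$ *passes* if
$$\max\{\|\nabla f(u)-\nabla f(w)\|,\|\nabla f(w)-\nabla f(z_n)\|\}\le\gamma(\|\nabla f(z_n)\|+\|\nabla f(w)\|).\tag{3.1}$$
Let $\beta_n$ be the largest passing number $\delta_n\sigma^k$ with $k\ge0$. Let $w_n,u_{n+1}$ be the corresponding points, and return to Step 1.

The *plain version* has $\delta_n=\delta$. The *randomized version* has $\delta_n=\delta\sigma^{U_n}$, with $U_n$ independent and uniform on $(0,1)$. We write $\mathcal F_n$ for the σ-algebra generated by $U_1,\dots,U_n$.

**Remark 3.2.** The plain version with $m=2$, $\theta_{1,n}=\theta_n$ and $\theta_{2,n}=\alpha_n$ is exactly (1.2)–(1.3) with $g=0$ and equal initial points. In every case, (2.3) holds with $v_n=u_n-u_{n-1}$, $s_n=u_{n+1}-z_n$ and $e_n=z_n-u_n$.

Suppose that $f$ is piecewise linear and the first trials are fixed. The *history* before time $n$ is the list of earlier step sizes and gradients. It determines $z_n-x$ and the velocities up to $v_n$, and it takes countably many values. Hence, for almost every $x$, no gradient is ever requested at a kink, and every linesearch terminates.

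For the rest of this section $f:\mathbb R\to\mathbb R$. Then $\nabla f$ is nondecreasing, and it is right-continuous where it is negative. A *band* is an interval $[a,b)$ on which
$$\nabla f\le(1-\gamma)\nabla f(a)<0.$$
It is *short* if $b-a\le\delta|\nabla f(y)|$ for all $y\in[a,b)$. Every point with $\nabla f<0$ is the left end of a band. Statements about $\nabla f>0$ follow by reflection.

**Lemma 3.3.** *Let $G=-\nabla f(z_n)>0$. Let $[z_n,b)$ be a band, and put $Z=b-z_n$.*

*(i) The linesearch terminates, and $s_n\ge\beta_nG\ge\frac\sigma2\min\{Z,\delta G\}$. Moreover, $z_n<w_n<u_{n+1}$ and $\nabla f(u_{n+1})<0$.*

*(ii) In the randomized version, if the band is short, then $\mathbb P(Z-s_n\le tZ\mid\mathcal F_{n-1})\ge ct$ for $0<t\le1$.*

*Proof.* (i) A trial with $w,u\in[z_n,b)$ passes, since both differences in (3.1) are at most $\gamma G$. This covers every $\beta<Z/(2G)$ and gives the lower bound on $\beta_n$.

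For a passing trial, (3.1) excludes $\nabla f(w)\ge0$. Both differences are then at most $2\gamma G$. Hence $\nabla f(u)\le-(1-4\gamma)G<0$.

(ii) We may assume $t<1$. For $0<\beta<Z/G$ let $\varphi(\beta)=u-z_n$. The ratio $\varphi(\beta)/\beta=G+|\nabla f(w)|$ is nonincreasing and lies in $[(2-\gamma)G,2G]$. Put
$$\beta^*=\sup\{\beta<Z/G:\varphi(\beta)\le(1-t)Z\}.$$
Then $0<\beta^*/(1-t)<Z/G\le\delta$. For $\beta^*<\beta<\beta^*/(1-t)$ we have $\varphi(\beta)\le(1-t)Z\beta/\beta^*<Z$, so $\beta$ passes.

The random progression of trials meets this interval with probability at least $\min\{1,t/\log(1/\sigma)\}$. When it does, $\beta_n>\beta^*$. If $\beta_n<Z/G$, then $s_n>(1-t)Z$ by the definition of $\beta^*$. Otherwise $s_n\ge\beta_nG\ge Z$. □

**Lemma 3.4.** *The sequences $u_n,z_n,w_n$ converge to a common limit $b$. If $\nabla f(b)<0$, then $f$ is not differentiable at $b$, and $z_n<b$ for all large $n$.*

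*Proof.* By Lemma 3.3(i), $u_{n+1}$ lies between $z_n$ and $\Gamma^*$. For $v^*\in\Gamma^*$ this gives
$$|u_{n+1}-v^*|\le(1+2\eta_n)\max_{k\le n}|u_k-v^*|.$$
So $u_n$ is bounded and $\sum|e_n|<\infty$. Also,
$$\operatorname{dist}(u_{n+1},\Gamma^*)\le\operatorname{dist}(u_n,\Gamma^*)+|e_n|-|s_n|.$$
Hence $\sum|s_n|<\infty$, and the three sequences converge to one point.

Let $\nabla f(b)<0$, and take a band $[b,b+r)$. Lemma 3.3(i) bounds $s_n$ away from zero when $z_n\in[b,b+r/2)$. Thus $z_n<b$ eventually. If $f$ were differentiable at $b$, then $b$ would be interior to a band, and $s_n$ could not tend to zero. □

**Lemma 3.5.** *Consider the randomized version, conditionally on $\mathcal F_{k-1}$. Suppose that $D_k=0$ and that $[z_k,b)$ is a short band. Then, with probability at least $cp_k$, we have $z_n\ge b$ for some $k<n\le k+m$.*

*Proof.* Put $Z_n=b-z_n$. Until $b$ is reached, the velocities stay nonnegative and $Z_{n+1}\le Z_n-s_n$. Define $R_n=\max\{0,1-s_n/Z_n\}$ before that time and $R_n=0$ from then on. If $b$ is not reached by time $k+j$, then Lemma 3.3(i) gives
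$$0<Z_{k+j}\le Z_kR_k\cdots R_{k+j-1}-\theta_{j,k+j}s_k\le Z_k\big(R_k\cdots R_{k+j-1}-\tfrac\sigma2\theta_{j,k+j}\big).$$
By Lemmas 3.3(ii) and 2.1(i), this inequality fails with probability at least $c\psi_j(\theta_{j,k+j})$. Take the best $j$. □

The lower bounds on the line all come from the function
$$f_\mu(y)=\mu(-y)_++\mu(\tfrac12-y)_+.\tag{3.2}$$
It has minimum zero and exceeds $\mu/2$ on $(-\infty,0)$.

**Lemma 3.6.** *There is a $\mu\in(0,1/2]$ with the following property. For $f=f_\mu$, every choice of first trials and every $N$, the set of $x\in[-1/4,0)$ with $u_1,\dots,u_N<0$ has measure at least $ce^{-CH_N}$.*

*Proof.* Let $Z_n=-z_n>0$. A trial with $u<0$ passes. If $u\ge0$, one difference in (3.1) is at least $\mu$, while the right side is at most $4\gamma\mu<\mu$. Thus $s_n$ is the largest number $4\mu\delta_n\sigma^k$, $k\ge0$, that is smaller than $Z_n$.

Take $n_0$ from Lemma 2.3(ii) with $\Lambda=\Pi/\sigma$, and put $T=4\mu\sigma\delta$. Let $B$ be the value of $z_{n_0}-x$ produced by the full steps $s_n=4\mu\delta_n$, $n<n_0$. By Lemma 2.2(i), $B\le C\mu$, and the corresponding velocities lie in $[0,\Lambda T]$. Choose $\mu$ so small that $B+T\le1/4$ for all choices of first trials.

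Let $x=-B-\zeta$ with $0<\zeta\le T$. The full steps stay to the left of zero, so they are the steps actually taken, and $Z_{n_0}=\zeta$. Since $T\le4\mu\delta_n$, the run then follows a greedy scheme for as long as $Z_n>0$. Apply Lemma 2.3(ii). □

**Theorem 3.7.** *For the plain version, the following are equivalent:*

*(i) $H_\infty=\infty$;*

*(ii) for every piecewise linear convex $f:\mathbb R\to\mathbb R$ with a minimizer, $u_n$ converges to a minimizer for almost every $x$.*

*For $m=1$ they never hold. For $m=2$ they hold exactly when $\sum\alpha_n\log(1/\alpha_n)=\infty$.*

*Proof.* The last two assertions follow from the summability of the coefficients. If $H_\infty<\infty$, the sets in Lemma 3.6 decrease to a set of positive measure. From that set, $f_\mu(u_n)>\mu/2$ for all $n$. So (ii) implies (i).

Assume (i), and consider a start whose limit $b$ is not a minimizer, say with $\nabla f(b)<0$. By Lemma 3.4, $b$ is a kink and $Z_n=b-z_n>0$ for large $n$. Let $-G<-G'<0$ be the slopes on its two sides.

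Since $s_n\to0$, we have $\beta_n\to0$. For large $n$, the trial $\beta_n/\sigma$ was therefore made and rejected. Its points, like those of $\beta_n$, lie in the two pieces adjacent to $b$. For such trials there are three cases:

- If $u<b$, the trial passes.
- If $w<b\le u$, it passes exactly when $G-G'\le2\gamma G$.
- If $b\le w$, it passes exactly when $G-G'\le\gamma(G+G')$.

The last inequality would make all these trials pass, so it is false. Hence there is a $\lambda\in\{1,2\}$, depending only on $f$, $b$ and $\gamma$, such that for all $n$ from some $n_0$ on,
$$s_n=\max\big(\mathcal S\cap(0,\lambda Z_n)\big),\qquad\mathcal S=\{2G\delta\sigma^k:k\in\mathbb Z\}.\tag{3.3}$$
We may assume $Z_{n_0}\le1$. By Remark 3.2, it suffices to fix $b$, $n_0$ and the history, and to show that the possible values of $\zeta=Z_{n_0}$ form a null set. We treat the two alternatives of Lemma 2.2(ii) separately.

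*Case 1: $D_n=0$ for large $n$.* After enlarging $n_0$, we may assume this for all $n\ge n_0$. Then $Z_n-s_n\ge Z_{n+1}>0$, so (3.3) holds with $\lambda=1$. Thus $\zeta$ survives forever in a greedy scheme. By Lemma 2.3(i), such $\zeta$ form a null set.

*Case 2: for each $\varepsilon>0$, $s_n\le\varepsilon^n$ infinitely often.* Define cells as in Lemma 2.3, now using (3.3) and allowing negative velocities. They are still intervals, and a cell with last step $s_n$ has length at most $qs_n$.

The children of a cell $I$ arise by cutting an interval at the points of a geometric progression. At most two of the pieces are incomplete, and the lengths of the others decrease geometrically. So the children satisfy
$$\sum|I'|^{1/2}\le C_2|I|^{1/2},\qquad C_2=2+(1-\sqrt\sigma)^{-1}.$$
Therefore $\sum|I|^{1/2}\le C_2^n$ over all cells of level $n+1$. The set of $\zeta$ with $s_n\le\varepsilon^n$ thus has measure at most $(q\varepsilon^n)^{1/2}C_2^n$. This is summable for small $\varepsilon$, and the Borel–Cantelli lemma finishes the proof. □

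**Theorem 3.8.** *For the randomized version, the following are equivalent:*

*(i) $H_\infty=\infty$;*

*(ii) for every convex $f:\mathbb R\to\mathbb R$ with a minimizer and every $x$, $u_n$ converges almost surely to a minimizer.*

*Proof.* If $H_\infty<\infty$, then Lemma 3.6 and Fubini's theorem give a start from which the run on $f_\mu$ stays negative with positive probability.

Assume (i). A convex function has countably many kinks. By Lemma 3.4 and reflection, it suffices to fix a kink $b$ with $\nabla f(b)<0$ and to show that the event
$$\Omega=\{u_n\to b\text{ and }z_n<b\text{ for all large }n\}$$
is null. Put $G_\pm=|f'_\pm(b)|$ and $Z_n=b-z_n$. Let $\rho>0$ be small. Choose $r>0$ so that $[b-r,b)$ is a short band, and so that $|\nabla f|$ is within a factor $1\pm\rho$ of $G_-$ on $[b-r,b)$ and of $G_+$ on $[b,b+r]$.

We first show that the velocities become nonnegative. Call step $n$ *irregular* if
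$$z_n\in[b-r,b),\qquad w_n\le b+r,\qquad|Z_{n+1}|<\rho s_n.$$
We have $Z_{n+1}=\xi_n-(1+\theta_{1,n+1})s_n$, where $\xi_n$ is $\mathcal F_{n-1}$-measurable. An irregular step therefore puts $s_n$ in an $\mathcal F_{n-1}$-measurable interval whose endpoints have ratio at most $(1+\rho)/(1-\rho)$. At such a step, $s_n/\beta_n$ is within a factor $1\pm\rho$ of either $2G_-$ or $G_-+G_+$. So $\log\beta_n$ lies in one of two $\mathcal F_{n-1}$-measurable intervals of length $O(\rho)$.

Given $\mathcal F_{n-1}$, the variable $\log\beta_n$ is uniform modulo $\log(1/\sigma)$. For small $\rho$, each step is thus irregular with conditional probability at most $1/2$. Almost surely, there are then arbitrarily late runs of $2m$ steps none of which is irregular.

On $\Omega$, Lemma 3.3(i) gives $s_n\ge\sigma Z_n/2$ for large $n$. Within a late run we therefore have $s_{n+1}\ge\sigma\rho s_n/2$. Also, since $z_{i-1}<b$,
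$$-v_{i+1}=u_i-u_{i+1}\le z_{i-1}+s_{i-1}-z_i\le s_{i-1}+Z_i\le s_{i-1}+2s_i/\sigma.$$
If the steps $l-m-1,\dots,l-1$ belong to the run, these inequalities give $D_l\le Cs_l$. By (2.4), $v_{l+1}>0$ once $l$ is large. A run of length $2m$ supplies $m$ consecutive such $l$. Hence, almost surely on $\Omega$, $D_n=0$ for all large $n$.

By (2.2), some residue class $\mathcal K$ modulo $m$ has $\sum_{k\in\mathcal K}p_k=\infty$. Fix $n_1$. By Lemma 3.5, the probability that $z_n\in[b-r,b)$ and $D_n=0$ for all $n\ge n_1$ is at most
$$\prod_{k\in\mathcal K,\ k\ge n_1}(1-cp_k)=0.$$
Taking the union over $n_1$ shows that $\Omega$ is null. □

We now turn to rates. Define
$$\Delta_N=\min\{f(y):y\in\operatorname{conv}\{u_1,\dots,u_N\}\}-\min f.$$
A lower bound on $\Delta_N$ applies to every iterate and every average. If $f$ is nonincreasing, then $u_n$ is nondecreasing, and $\Delta_N$ is the error of the last iterate.

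For the randomized version, let $\mathcal E_N$ be the supremum of $\mathbb E\Delta_N$ over all convex $f:\mathbb R\to\mathbb R$ with $|\nabla f|\le1$ and all $x$ within distance $1$ of a minimizer. Let $H^*(M)$ be the supremum of the sums of $M$ terms of $(h_n)$ with distinct indices.

**Theorem 3.9.** *(i) We have $\mathcal E_N\ge ce^{-CH_N}$. This remains true if the supremum is restricted to nonincreasing $C^\infty$ functions with Lipschitz gradient.*

*(ii) We have $\mathcal E_N\to0$ if and only if $H_\infty=\infty$.*

*(iii) If $H^*(M)=O(\log M)$ as $M\to\infty$, then $\mathcal E_N\le Ce^{-cH_N}$. This hypothesis always holds for $m\le2$.*

*Proof.* (i) Let $f^\kappa$ be the convolution of $f_\mu$ with an even, nonnegative $C^\infty$ mollifier supported in $[-\kappa,\kappa]$, where $\kappa<1/4$. It is convex and nonincreasing, with Lipschitz gradient bounded by $1$. It satisfies $f^\kappa\ge f_\mu$ and attains its minimum zero at $1/2+\kappa$.

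By Remark 3.2, for almost every pair of start and first trials, the first $N$ iterations on $f_\mu$ request finitely many gradients, none at a kink. These iterations are unchanged when $f_\mu$ is replaced by $f^\kappa$ with $\kappa$ small enough. Lemma 3.6 and Fatou's lemma give
$$\liminf_{\kappa\to0}\int_{-1/4}^0\mathbb E\Delta_N(f^\kappa,x)\,dx\ge\frac\mu2\,ce^{-CH_N}.$$
This proves (i), and with it the necessity in (ii).

(ii) Fix $0<\varepsilon\le1$. We may assume that $f(x)>\min f+\varepsilon$ and that $\Gamma^*$ lies to the right of $x$. Let $b_\varepsilon\le x+1$ be the smallest point where $f=\min f+\varepsilon$. By convexity, $\varepsilon\le-\nabla f\le1$ on $[x,b_\varepsilon)$. So this interval splits into $J\le C\log(e/\varepsilon)$ bands.

Let $\tau$ be the first $n$ with $z_n\ge b_\varepsilon$. For $n<\tau$ we have $D_n=0$ and $z_{n+1}\ge z_n+s_n$. By Lemma 3.3(i) and its reflection, $u_{\tau+1}\ge b_\varepsilon$. Therefore $\Delta_N>\varepsilon$ implies $\tau\ge N$.

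Call $k<\tau$ *near* if $z_k$ is within $\delta\varepsilon$ of the right end $b$ of its band. Then $[z_k,b)$ is short. At every other time $k<\tau$ we have $s_k\ge\sigma\delta\varepsilon/2$. There are thus at most $M=1+\lceil2/(\sigma\delta\varepsilon)\rceil$ such times, and their $p_k$ add up to at most $H^*(M)$.

By (2.2), some residue class $\mathcal K$ modulo $m$ in $\{1,\dots,N-1\}$ satisfies $\sum_{\mathcal K}p_k\ge H_N/m^2-C$. For $k\in\mathcal K$, let $\chi_k=1$ if $k$ is near and the right end of its band is reached by time $k+m$. Otherwise let $\chi_k=0$. Each band is counted at most once, so $\sum\chi_k\le J$.

The variable $\chi_k$ is $\mathcal F_{k+m-1}$-measurable. At near times, Lemma 3.5 gives $\mathbb E[e^{-\chi_k}\mid\mathcal F_{k-1}]\le e^{-cp_k}$. Successive conditioning yields
$$\mathbb E\exp\Big(c\sum_{k\in\mathcal K,\ k\text{ near}}p_k-\sum_{k\in\mathcal K}\chi_k\Big)\le1.$$
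On $\{\tau\ge N\}$, the first sum is at least $H_N/m^2-C-H^*(M)$. Since $\Delta_N\le1$, Markov's inequality gives
$$\mathcal E_N\le\varepsilon+C\varepsilon^{-C}\exp\big(CH^*(M)-cH_N\big).\tag{3.4}$$
Letting $N\to\infty$ and then $\varepsilon\to0$ proves (ii).

(iii) Under the hypothesis, (3.4) becomes $\mathcal E_N\le\varepsilon+C\varepsilon^{-C}e^{-cH_N}$. Take $\varepsilon=e^{-cH_N/(C+1)}$. For $m\le2$, put $A=\sum\eta_n$. Concavity gives
$$H^*(M)\le A+M\psi_2(A/M)=O(\log M).\qquad\square$$

**Corollary 3.10.** *(i) For $m=1$, $\mathcal E_N$ is bounded away from zero.*

*(ii) For $m=2$, $\mathcal E_N\ge N^{-o(1)}$. If $\alpha_n=1/((n+1)\log^{1+\nu}(n+1))$ with $0<\nu<1$, then $\mathcal E_N=\exp(-\Theta(\log^{1-\nu}N))$.*

*(iii) For $m=3$, with $\theta_{1,n}=\theta_{2,n}=0$ and $\theta_{3,n}=1/((n+1)\log^2(n+1))$, we have $\mathcal E_N=N^{-\Theta(1)}$.*

*Proof.* For $m=1$ the sums $H_N$ are bounded.

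For $m=2$, concavity gives $\sum_{n_1<n\le N}\psi_2(\alpha_n)\le N\psi_2(A_1/N)$, where $A_1=\sum_{n>n_1}\alpha_n$ can be made arbitrarily small. Hence $H_N=o(\log N)$. In the example, $H_N\sim(1-\nu)^{-1}\log^{1-\nu}N$.

In (iii), $h_n$ is nonincreasing and $h_n\sim1/(2n)$. So $H^*(N)=H_N\sim\frac12\log N$. Theorem 3.9 now gives all three claims. □

**Remark 3.11.** If $\nabla f$ is $L$-Lipschitz, every $\beta\le\gamma/L$ passes. Thus the functions in Theorem 3.9(i) satisfy $\liminf\beta_n>0$, as well as the smoothness assumptions of [5].

Some randomness is necessary for a uniform rate. For the plain version, Lemma 3.6 and the same smoothing give, for every $N$, a smooth instance with $\Delta_N\ge\mu/2$, even if $H_\infty=\infty$.

The choices $\alpha_n=(10n+1)^{-2}$ and $\alpha_n=(5n+1)^{-2}$ in the experiments of [5] both have $H_\infty<\infty$.

## 4. Examples in higher dimension

### 4.1. Data classification

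Consider the hinge loss
$$f(y)=\sum_{i=1}^M(c_i-\langle a_i,y\rangle)_+,\qquad a_i\in\mathbb R^d\setminus\{0\},\quad\langle a_i,a_l\rangle\ge0\ \text{ for all }i,l.\tag{4.1}$$
In binary classification, $a_i$ is a feature vector multiplied by its label. The minimum is zero, and it is attained at large multiples of $\sum a_i$.

**Theorem 4.1.** *For the plain version, $H_\infty=\infty$ if and only if, for every $d$, every function (4.1) and almost every $x$, we have $f(u_n)=0$ for all large $n$.*

*Proof.* Necessity follows from Lemma 3.6, since $f_\mu$ has the form (4.1).

Assume $H_\infty=\infty$, and discard the null set in Remark 3.2. All steps and velocities lie in the cone generated by the $a_i$. Hence each $\langle a_i,\cdot\rangle$ is nondecreasing along $u_1,z_1,w_1,u_2,\dots$. The set $\mathcal I$ of indices with a positive loss is therefore constant from some time $n_0$ on. Suppose that $\mathcal I\ne\emptyset$, and put
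$$G=\sum_{i\in\mathcal I}a_i,\qquad\ell_i(y)=\frac{c_i-\langle a_i,y\rangle}{\langle a_i,G\rangle}\quad(i\in\mathcal I).$$
The denominators are positive.

For $n\ge n_0$, the step $2\beta_nG$ lowers each $\ell_i$ by $2\beta_n$ and leaves it positive. Thus $\sum\beta_n<\infty$, and the iterates converge by Lemma 2.2(i). Every trial with $2\beta<\min_i\ell_i(z_n)$ passes, because its three gradients coincide. So, for large $n$, $2\beta_n$ is the largest number $2\delta\sigma^k$, $k\in\mathbb Z$, below $\min_i\ell_i(z_n)$.

The difference $\ell_i-\ell_l$ is constant in the direction $G$. After time $n_0$, its values along the iterates therefore change only through the inertia. Their limit is $(\ell_i-\ell_l)(x)$ plus a constant determined by $n_0$, $\mathcal I$ and the history. That constant is zero if $\ell_i-\ell_l$ is itself constant. For almost every $x$, distinct affine functions $\ell_i$ thus have distinct limits. One of them then attains the minimum at $z_n$ for all large $n$.

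For this function, $Z_n=\ell_i(z_n)$ eventually follows a greedy scheme with steps $2\beta_n$ and nonnegative velocities $\langle a_i,v_n\rangle/\langle a_i,G\rangle$, and it survives forever. Given the history, the initial value of the scheme is $\ell_i(x)$ plus a constant. By Lemma 2.3(i), this occurs only for a null set of $x$. □

### 4.2. A valley in the plane

The angle condition in (4.1) cannot be omitted, and Theorems 3.7–3.9 do not extend to $\mathbb R^2$. The example is a valley of the kind studied in [1, 12]:
$$f(y_1,y_2)=\tfrac12\big((1-y_1)_++|y_2|\big).$$

**Theorem 4.2.** *Let $r=1/(16\Pi^3)$. For every choice of first trials and almost every $x\in(1/8,1/4)\times(-r,r)$, we have $\Delta_N\ge1/4$ for all $N$.*

*Moreover, for either version and each $N$, there is a convex $C^\infty$ function on $\mathbb R^2$, with Lipschitz gradient of norm at most $1$, and a start within distance $1$ of a minimizer, such that $\mathbb E\Delta_N\ge1/5$.*

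*Proof.* By Remark 3.2, we may assume that no kink is met. The right side of (3.1) is at most $\gamma\sqrt2<1$. A change of sign of $y_2$ changes the gradient by at least $1$. So the second coordinates of $z_n,w_n,u_{n+1}$ have the same sign, and
$$|(u_{n+1})_2|=|(z_n)_2|-\beta_n.$$
As in Lemma 3.4, it follows that $|(u_n)_2|\le\Pi r$ and $|(e_n)_2|\le2\eta_n\Pi r$. Summing gives
$$\sum\beta_n\le r+2\Pi r\sum\eta_n\le2\Pi^2r.$$
The first coordinate of $s_n$ lies in $[0,\beta_n]$. By Lemma 2.2(i), $(u_n)_1\le1/4+2\Pi^3r<1/2$. This proves the first claim.

For the second, mollify each coordinate as in Theorem 3.9(i). The resulting function satisfies $f^\kappa\ge f$ and $\min f^\kappa\le\kappa$, and it has the minimizer $(1+\kappa,0)$. By the same application of Fatou's lemma, the average of $\mathbb E\Delta_N$ over the rectangle has lower limit at least $1/4$ as $\kappa\to0$. □

## 5. Conclusions

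On the line, with $g=0$ and equal initial points, one series decides whether the differentiability and step size assumptions of [5] can be removed. It does so for piecewise linear functions and almost every start, and for all convex functions once the first trial is randomized. The $j$th inertial coefficient $t$ contributes about $t\log^{j-1}(1/t)$ to this series, so a second summable term can achieve what no single summable term can.

For the randomized algorithm with two terms, the partial sums also determine the worst-case rate over normalized Lipschitz functions, up to constants in the exponent. We have not matched those constants, and for nonmonotone functions our upper bound concerns the best convex combination of the iterates. In higher dimension the test persists for hinge losses with non-obtuse data, while a planar valley defeats every summable inertia.
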